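# The Critical Disease Death Rate for a Payoff Mechanism in Epidemic Population Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Certório, Martins and La designed a payoff mechanism that steers an SIRS epidemic with disease deaths to its budget-optimal endemic equilibrium, for every revision protocol in a class of Nash stationary, δ-passive protocols. They assume that the death rate $\delta$ is below both the recovery rate $\gamma$ and the rate $\omega$ at which immunity is lost through waning and births. We determine how far their theorem extends. For $n\ge3$ strategies, fixed $\gamma$, fixed transmission rates $\beta_1<\dots<\beta_n$ above the epidemic threshold, and $\omega\to0$, the critical death rate is asymptotic to**

$$\delta_c=\frac{4\beta_1\beta_n}{\beta_n-\beta_1}\sqrt{\frac{\omega}{\gamma}}.$$

**Below it, their convergence theorem remains true. Above it, for every permitted budget and gain, a specially constructed protocol in the class produces periodic outbreaks from an open set of initial states. We also show that $\delta\le\omega$ is the weakest sufficient condition involving only $\delta$ and $\omega$. Finally, changing one term of the Lyapunov function gives a mechanism that needs neither inequality.**

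## 1. INTRODUCTION

In an epidemic population game [2], agents choose among $n$ strategies that affect the transmission rate of a susceptible-infectious-recovered-susceptible (SIRS) model. A planner influences these choices through rewards, without knowing the protocol by which the agents revise them. The article [1] extended this framework to diseases that kill at a rate $\delta>0$. We ask how large $\delta$ can be before its design fails.

### *1.1 Brief Overview of [1]*

The design in [1] starts from a Lyapunov function for the epidemic with a frozen transmission rate. The rewards integrate minus the derivative of that function with respect to the transmission rate. The main result, [1, Theorem 1], is global convergence to the target equilibrium for every protocol that is admissible in the sense of §2. It assumes $\delta<\omega$ and $\delta<\gamma$. The first inequality is restrictive when immunity is long-lasting: for lifelong immunity, $\omega$ is just the birth rate.

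### *1.2 Contributions and Comparison to [1]*

We keep the model and the protocol class of [1], including the assumption that no strategy eradicates the disease.

**(1)** For $n\ge3$ and $\omega\to0$, we find the largest death rate that the mechanism of [1] tolerates, with the sharp constant (Theorem 1). It has order $\sqrt\omega$, and it does not depend on the budget, the costs or the gain.

**(2)** For $n\ge2$ we give an explicit sufficient condition for convergence. For $n\ge3$ we show that every pair $\delta>\omega$ leads to failure for suitable recovery and transmission rates (Theorem 2).

**(3)** For $n\ge2$ we give a modified mechanism that converges without either inequality (Theorem 3).

The counterexamples are periodic solutions of the closed loop, so no other proof technique can extend [1, Theorem 1] past them.

### *1.3 Related Literature*

Later work treats perturbed best responses without disease deaths [3], and general exogenous systems for which a suitable family of Lyapunov functions is given [4]. Our Lemma 1 is a version of the convergence argument of [1], [2], [4], which rests on δ-passivity [5]. We know of no earlier analysis of the mechanism of [1] for $\delta>\omega$.

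For a constant transmission rate $B$, global stability of the epidemic model is classical [6]. D'Onofrio et al. [7] studied the function $U$ in (5) below and showed that it proves stability if $\delta\le\omega$ or $\delta(B-\sigma)\le\omega(B-\delta)$, where $\sigma$ is the epidemic threshold. Away from that threshold, this still requires $\delta=O(\omega)$. The integral term in our modified mechanism is of a type familiar from predator–prey models [8].

Converse passivity results for population games, such as [9], [10], construct a game that destabilizes given non-passive learning dynamics. We need the opposite construction: a passive protocol that destabilizes a given mechanism. We build it with the logarithmic cutoff behind Gromov's local flexibility lemma, as proved by Bär and Hanke [11]. The ideas of altering a storage function and of testing dissipativity along cycles come from dissipativity theory [12].

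## 2. EVOLUTIONARY DYNAMICS MODEL (EDM)

The population state $x$ lies in the simplex $\mathbb X\subset\mathbb R^n$. A protocol is a bounded Lipschitz map $\mathcal T:\mathbb X\times\mathbb R^n\to\mathbb R_{\ge0}^{n\times n}$. Given payoffs $p$, it induces the dynamics

$$\dot x_i=\mathcal V_i(x,p):=\sum_{j\ne i}\big(x_j\mathcal T_{ji}(x,p)-x_i\mathcal T_{ij}(x,p)\big).\tag{EDM}$$

The next definition collects Assumptions 1 and 2 of [1]. The prefix in "δ-passive" is unrelated to the death rate.

**Definition 1.** A protocol is *admissible* if there are a differentiable $\mathcal S\ge0$ and a Lipschitz $\mathcal P\ge0$ such that, for all $x\in\mathbb X$ and $p,u\in\mathbb R^n$:

**(i)** each of $\mathcal V,\mathcal S,\mathcal P$ vanishes at $(x,p)$ exactly when $x$ is a best response to $p$, that is, $p\cdot x=\max_ip_i$;

**(ii)** $\nabla_x\mathcal S\cdot\mathcal V+\nabla_p\mathcal S\cdot u\le-\mathcal P+u\cdot\mathcal V$;

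**(iii)** $\mathcal P(x,\alpha p)\ge\mathcal P(x,p)$ for $\alpha\ge1$.

## 3. THE EPIDEMIC POPULATION GAME

### *3.1 The SIRS Model and Its Equilibria*

Let $\gamma,\delta,\omega>0$, let $\theta\in[0,\omega]$ be the birth rate, and put $\sigma:=\gamma+\delta+\theta$. As in [1], we assume throughout that

$$\sigma<\beta_1<\dots<\beta_n.$$

The transmission rate is $B:=\beta\cdot x$. The infectious and recovered fractions $z=(I,R)$ evolve in $\mathbb D:=\{I>0,\ R\ge0,\ I+R\le1\}$ according to $\dot z=f(z,B)$, namely

$$\begin{aligned}\dot I&=\big(B(1-I-R)+\delta I-\sigma\big)I,\\ \dot R&=\gamma I-\omega R+\delta RI=(\gamma+\delta R)\big(I-h(R)\big),\end{aligned}\tag{1}$$

where $h(R):=\omega R/(\gamma+\delta R)$ is strictly increasing.

For $B>\sigma$, the equation $B(1-R)-\sigma=(B-\delta)h(R)$ has a unique root $\hat R_B\in(0,1)$. With $\hat I_B:=h(\hat R_B)$, the endemic equilibrium is $\hat z_B:=(\hat I_B,\hat R_B)$. The equation gives $\hat I_B<1$, so $B(1-\hat I_B-\hat R_B)=\sigma-\delta\hat I_B>0$. Hence $\hat z_B$ is interior to $\mathbb D$. By implicit differentiation, its coordinates are analytic and strictly increasing in $B$. Moreover,

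$$\omega-\delta\hat I_B=\frac{\gamma\omega}{\gamma+\delta\hat R_B}>0.\tag{2}$$

With $\tilde I:=\hat I_B-I$ and $\tilde R:=\hat R_B-R$, the model reads

$$\dot I=\big(B\tilde R+(B-\delta)\tilde I\big)I,\qquad \dot R=(\omega-\delta I)\tilde R-(\gamma+\delta\hat R_B)\tilde I.\tag{3}$$

By (2), the Jacobian at $\hat z_B$ has negative trace and positive determinant, so it is Hurwitz.

Define

$$\Delta:=\sigma\Big(\frac1{\beta_1}-\frac1{\beta_n}\Big),\qquad R_m:=\frac{\hat R_{\beta_1}+\hat R_{\beta_n}}2.$$

We have $\hat R_B=1-\sigma/B-(1-\delta/B)\hat I_B$, where $(1-\delta/B)\hat I_B$ increases with $B$ and lies in $(0,\omega/\gamma)$. Therefore

$$\Delta-\omega/\gamma\le\hat R_{\beta_n}-\hat R_{\beta_1}\le\Delta.\tag{4}$$

### *3.2 The Payoff Mechanism of [1]*

In [1], the costs and the budget lead to a target $x^*\in\mathbb X$ and a payoff offset $r^o\in\mathbb R^n$. We use only two of their properties:

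- The support of $x^*$ consists of two consecutive strategies $i^*,i^*+1$.
- The largest entries of $r^o$ are exactly those with indices $i^*,i^*+1$.

A *design* is such a pair together with a gain $\upsilon>0$. Put $\beta^*:=\beta\cdot x^*\in(\beta_1,\beta_n)$, $a_B:=B/(\gamma+\delta\hat R_B)$, and

$$U(z,B):=\hat I_B\ln\frac{\hat I_B}{I}-\tilde I+\frac{a_B}2\tilde R^2.\tag{5}$$

The mechanism of [1] is

$$p=q\beta+r^o,\qquad\dot q=G(z,B):=-\partial_BU(z,B)-\upsilon^2(B-\beta^*).\tag{6}$$

The closed loop has state $(z,x,q)\in\mathbb D\times\mathbb X\times\mathbb R$ and target $e^*:=(\hat z_{\beta^*},x^*,0)$. From (3),

$$D(z,B):=-\nabla_zU\cdot f=(B-\delta)\tilde I^2+a_B(\omega-\delta I)\tilde R^2.\tag{7}$$

Along (1) with any differentiable input $B(t)$, we thus have

$$\frac{d}{dt}\Big[U+\frac{\upsilon^2}2(B-\beta^*)^2\Big]=-D-G\dot B.\tag{8}$$

## 4. STABILITY NOTIONS AND MAIN RESULTS

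**Definition 2.** A mechanism is *universal* if, for every admissible protocol, every closed-loop solution converges to $e^*$.

**Definition 3.** A mechanism *sustains outbreaks* if, for some admissible protocol, all solutions starting in some nonempty open set converge exponentially to periodic solutions on which $I$ is nonconstant and $\max I>\omega/\delta$.

The two properties exclude each other. Since $\hat I_{\beta^*}=h(\hat R_{\beta^*})$, the recurring peaks in Definition 3 are more than $1+\gamma/\delta$ times the target prevalence.

**Theorem 1.** *Fix $n\ge3$, rates $0<\gamma<\beta_1<\dots<\beta_n$, and $\eta\in(0,1)$. Let*

$$\delta_c:=\frac{4\beta_1\beta_n}{\beta_n-\beta_1}\sqrt{\frac\omega\gamma}.$$

*There is $\omega_0>0$ such that the following hold for all $\omega\in(0,\omega_0]$, all $\theta\in[0,\omega]$, all $\delta>0$ with $\sigma<\beta_1$, and every design.*

**(a)** *If $\delta\le(1-\eta)\delta_c$, then (6) is universal.*

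**(b)** *If $\delta\ge(1+\eta)\delta_c$, then (6) sustains outbreaks.*

The next two theorems do not require $\omega$ to be small.

**Theorem 2.** **(a)** *For $n\ge2$ and every design, (6) is universal if*

$$\delta\le\omega\qquad\text{or}\qquad\delta^2\Delta^2\le16\,\omega\,(\gamma-6\delta).\tag{9}$$

**(b)** *For any $n\ge3$, $\delta>\omega>0$ and $\theta\in[0,\omega]$, there are $\gamma>0$ and rates $\sigma<\beta_1<\dots<\beta_n$ for which (6) sustains outbreaks for every design.*

**Theorem 3.** *For $n\ge2$, all parameters with $\sigma<\beta_1$, and every design, (6) becomes universal when $U$ is replaced by*

$$U^\sharp(z,B):=\hat I_B\ln\frac{\hat I_B}{I}-\tilde I+B\int_{\hat R_B}^R\frac{s-\hat R_B}{\gamma+\delta s}\,ds.$$

## 5. LYAPUNOV FUNCTIONS AND CONVERGENCE

### *5.1 A Convergence Criterion*

**Lemma 1.** *Let $W$ be $C^1$ on $\mathbb D\times[\beta_1,\beta_n]$. Suppose that* **(i)** *$W+\hat I_B\ln I$ is bounded;* **(ii)** *$\partial_BW$ is locally Lipschitz and vanishes when $z=\hat z_B$; and* **(iii)** *$\nabla_zW\cdot f<0$ when $z\ne\hat z_B$. Then (6), with $W$ in place of $U$, is universal.*

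**Proof.** Let $\mathcal L:=W+\frac{\upsilon^2}2(B-\beta^*)^2+\mathcal S(x,p)$ and $p^\flat:=p/\max\{1,|q|\}$. Since $\dot p\cdot\dot x=\dot q\dot B$, Definition 1 gives

$$\dot{\mathcal L}\le\nabla_zW\cdot f-\mathcal P(x,p)\le\nabla_zW\cdot f-\mathcal P(x,p^\flat)\le0.$$

By (i), $\mathcal L$ is bounded below and $I$ stays away from zero. So the solution exists for all $t\ge0$, and $(z,x,p^\flat)$ is Lipschitz in time and stays in a compact set. Barbalat's lemma, with (iii) and (ii), yields

$$\mathcal P(x,p^\flat)\to0,\qquad z-\hat z_B\to0,\qquad\dot q+\upsilon^2(B-\beta^*)\to0.$$

If $q$ were unbounded above, there would be times $t_k\to\infty$ with $q(t_k)\to\infty$ and $\dot q(t_k)\ge0$. Then $p^\flat(t_k)\to\beta$, whose only best response is strategy $n$. This gives $\dot q(t_k)\to-\upsilon^2(\beta_n-\beta^*)<0$, a contradiction. Symmetrically, $q$ is bounded below.

The limit set is therefore compact and invariant. On it, $z=\hat z_B$ and $x$ is a best response to $p$. Along a solution in this set, $x$ and $\dot q=-\upsilon^2(B-\beta^*)$ are constant, so boundedness forces $B=\beta^*$. A best response has $B\ge\beta_{i^*+1}$ if $q>0$, and $B\le\beta_{i^*}$ if $q<0$. Hence $q=0$. Then $x$ is supported on $\{i^*,i^*+1\}$, and $B=\beta^*$ gives $x=x^*$. $\square$

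Both $U$ and $U^\sharp$ satisfy (i). They satisfy (ii) because they are smooth and nonnegative for $B>\sigma$ and vanish at $z=\hat z_B$.

**Proof of Theorem 3.** Using (3) for $\dot I$ and the factored form of $\dot R$ in (1),

$$\begin{aligned}\nabla_zU^\sharp\cdot f&=-\tilde I\big(B\tilde R+(B-\delta)\tilde I\big)-B\tilde R\big(I-h(R)\big)\\&=-(B-\delta)\tilde I^2-B(\hat R_B-R)\big(h(\hat R_B)-h(R)\big).\end{aligned}$$

This is negative for $z\neq\hat z_B$, so Lemma 1 applies. $\square$

**Remark 1.** This computation also shows that, for constant $B$, the equilibrium $\hat z_B$ attracts all of $\mathbb D$. Moreover, $U^\sharp$ is convex in $z$. The convex programs that bound the infection peak in [1, §5] therefore carry over to the modified mechanism.

### *5.2 A Better Lyapunov Function for the Same Mechanism*

Adding a function of $z$ alone to $U$ leaves (6) unchanged. We use this freedom to offset the last term of (7), which is negative when $I>\omega/\delta$.

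**Proof of Theorem 2(a).** Put $w:=[\delta I-\omega]_+$ and

$$W:=U+2(R-R_m)\kappa(I),\qquad\kappa(I):=\frac1\gamma\int_0^I\frac{[\delta s-\omega]_+}{s}\,ds.$$

The added term is bounded, $C^1$ and independent of $B$. It remains to check condition (iii) of Lemma 1.

Where $w=0$, we have $-\nabla_zW\cdot f=D\ge0$. Equality forces $I=\hat I_B$, and then $R=\hat R_B$ by (2). This settles the case $\delta\le\omega$.

Now let $w>0$ and assume the second inequality in (9), which implies $\gamma>6\delta$. By (3), (7) and $a_B\le B/\gamma$,

$$\begin{aligned}-\nabla_zW\cdot f\ge{}&(B-\delta)\tilde I^2-\frac{Bw}\gamma\big[\tilde R^2+2(R-R_m)\tilde R\big]\\&-\frac{2w}\gamma(R-R_m)(B-\delta)\tilde I-2\kappa\dot R.\end{aligned}\tag{10}$$

The bracket equals $(\hat R_B-R_m)^2-(R-R_m)^2$, which is at most $\Delta^2/4$ by (4).

Next, $w\le\delta|\tilde I|$ by (2). Also $|R-R_m|\le1$, $0\le\kappa\le w^2/(\gamma\delta I)$, and $\dot R\le(\gamma+\delta)I\le BI$. So each of the last two terms of (10) is at least $-2B\delta\tilde I^2/\gamma$. Since $B-\delta\ge B(1-\delta/\gamma)$, we obtain

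$$-\nabla_zW\cdot f\ge\frac B\gamma\Big[(\gamma-5\delta)\tilde I^2-\frac{w\Delta^2}4\Big].$$

Finally, $\delta|\tilde I|=w+(\omega-\delta\hat I_B)$. The arithmetic–geometric mean inequality and (2) give $\delta^2\tilde I^2>4w\gamma\omega/(\gamma+\delta)$. Since $\gamma(\gamma-5\delta)\ge(\gamma+\delta)(\gamma-6\delta)$,

$$(\gamma-5\delta)\tilde I^2>\frac{4w\omega(\gamma-6\delta)}{\delta^2}\ge\frac{w\Delta^2}4.\qquad\square$$

**Proof of Theorem 1(a).** The hypothesis gives $\delta^2\Delta^2\le16(1-\eta)^2\omega\sigma^2/\gamma$. As $\omega\to0$, we have $\delta\to0$ and $\sigma\to\gamma$ uniformly, so (9) holds for small $\omega$. $\square$

## 6. USING EXCURSIONS TO OBTAIN PERIODIC OUTBREAKS

### *6.1 A Criterion for Failure*

**Definition 4.** Let $b,b'\in[\beta_1,\beta_n]$. An *excursion* from $b$ to $b'$ is a solution of (1) on an interval $[0,T]$ that starts at $\hat z_b$ and is driven by a piecewise constant input with values in $[\beta_1,\beta_n]$. Its *cost* is

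$$J:=\int_0^TD(z,B)\,dt+U(z(T),b').$$

By Remark 1, $J$ is the total integral of $D$ when the input is held at $b'$ after time $T$. It does not depend on the design.

**Proposition 1.** *If $n\ge3$ and some excursion has negative cost, then (6) sustains outbreaks for every design.*

The proof is in the Appendix. The idea is that, by (8), a cycle with $\oint D\,dt<0$ has $\oint\dot p\cdot\dot x\,dt>0$. The mechanism then supplies energy on which a passive population can keep moving.

### *6.2 Excursions of Negative Cost*

**Proof of Theorem 1(b).** We hold $I$ near $I_1:=2\omega/\delta$ by alternating between the extreme transmission rates. The positive constants $c,c_1,C$ below depend only on $\gamma,\beta_1,\beta_n,\eta$, and $\omega$ is small in terms of these. We have $\Delta\ge c$, $c\sqrt\omega\le\delta<\beta_1$, and

$$\frac{I_1^2}{\omega}=\frac{4\omega}{\delta^2}\le\frac{\gamma(1/\beta_1-1/\beta_n)^2}{4(1+\eta)^2}\le\frac{\Delta^2}{4\sigma(1+\eta)^2}.\tag{11}$$

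Fix $\varepsilon\in(0,\frac14)$ with $(1-2\varepsilon)^3>(1+\eta)^{-2}$, and let

$$\Omega:=\{0<I\le I_1,\ |R-R_m|\le\varepsilon\Delta/2\}.$$

By (4), on $\Omega$ we have $\tilde R\ge(1-2\varepsilon)\Delta/2$ for $B=\beta_n$, and $\tilde R\le-(1-2\varepsilon)\Delta/2$ for $B=\beta_1$. In particular, $\hat R_{\beta_1}<R<\hat R_{\beta_n}$ and $h(R)\ge c\omega$. Also, $|\tilde I|\le I_1\le C\sqrt\omega$ and $|\omega-\delta I|\le\omega$. Consequently, on $\Omega$:

- $\dot I/I\ge c$ for $B=\beta_n$, and $\dot I/I\le-c$ for $B=\beta_1$;
- $|\dot R|\le C\omega/\delta$ and $|D|\le C\omega$.

On the band $(1-\varepsilon)I_1\le I\le I_1$ in $\Omega$, we have $\delta I-\omega\ge(1-2\varepsilon)\omega$. Using $a_B\ge B/\sigma$ and (11), we find that on this band, for both extreme inputs,

$$D\le\frac{B\omega\Delta^2}{4\sigma}\Big[\frac1{(1+\eta)^2}-(1-2\varepsilon)^3\Big]\le-c\omega.$$

Start at the equilibrium with $\hat R_b=R_m$ and proceed in three phases.

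1. Apply $\beta_n$ until $I=I_1$.
2. For a time $c_1\delta/\omega$, keep $I$ in the band by switching to $\beta_1$ at its upper edge and to $\beta_n$ at its lower edge. This takes finitely many switches.
3. Apply $\beta_1$ until $I=h(R)$. At the start of this phase, $I>\omega/\delta>h(R)$.

While the state is in $\Omega$, phases 1 and 3 last at most $C\ln(1/\omega)$. The total displacement of $R$ is therefore at most $Cc_1+C\sqrt\omega\ln(1/\omega)$. For small $c_1$ and $\omega$, this is less than $\varepsilon\Delta/2$, so the state never leaves $\Omega$.

The final state is an equilibrium $\hat z_{b'}$ with $b'\in(\beta_1,\beta_n)$, so the terminal cost is zero. Hence

$$J\le-cc_1\delta+C\omega\ln(1/\omega),$$

which is negative for small $\omega$ because $\delta\ge c\sqrt\omega$. Proposition 1 applies. $\square$

**Proof of Theorem 2(b).** Let $R^0_B:=1-\omega/\delta-(\delta+\theta-\omega)/B$, which is strictly increasing in $B$. Fix $b>\delta+\theta$ with $R_b^0>0$, and put $\beta_n:=2b$.

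As $\gamma\to0$, we have $h(R)\to\omega/\delta$ for each $R>0$. So for $B\in\{b,2b\}$, the equilibrium $\hat z_B$ tends to $(\omega/\delta,R_B^0)$ and $a_B$ stays bounded. Choose $\beta_1\in(\sigma,\sigma+\gamma)$ so close to $\sigma$ that $\delta\hat R_{\beta_1}\le\gamma$. Then $\hat R_{\beta_1}\to0$ and $a_{\beta_1}\ge\delta/(2\gamma)\to\infty$. The intermediate rates are arbitrary.

Consider (1) with $\gamma=0$, started at $(\omega/\delta,R_b^0)$. The input $2b$ gives $\dot I>0$ initially. We can thus apply $2b$ for a time $t_1>0$, and then $\delta+\theta$ for a time $t_2>0$, so that $I>\omega/\delta$ and $R>0$ on $[t_1,t_1+t_2]$.

For small $\gamma>0$, take the excursion from $b$ to $b$ with inputs $\beta_n,\beta_1$ and these durations. By continuous dependence, the first piece and the terminal cost contribute $O(1)$, while $(\delta I-\omega)\tilde R^2$ is bounded below by a positive constant on the second piece. By (7), $J\to-\infty$ as $\gamma\to0$. Proposition 1 applies. $\square$

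## 7. AN EXAMPLE AND THE SCOPE OF THE RESULTS

**Example 1.** The example in [1] has $\gamma=0.1$, $\delta=0.005$, $\sigma=0.105$ and $(\beta_1,\beta_2)=(0.15,0.19)$, in units of one day. For these values, [1, Theorem 1] requires $\omega>5\times10^{-3}$, so immunity must last less than 200 days on average. Here $\Delta<0.148$, and (9) holds for all $\omega\ge5\times10^{-7}$. The unmodified mechanism therefore converges for immunity up to $10^4$ times longer.

**Remark 2.** The correction to $U$ in §5.2 matters for the sharp constant. At $I=2\omega/\delta$, $R=\hat R_{\beta_1}$ and $B=\beta_n$, equations (4) and (7) give $D<0$ for small $\omega$ as soon as $\delta\ge(1+\eta)\delta_c/2$. Thus convergence persists after $U$ has stopped being a Lyapunov function for the epidemic. We do not claim that the peak bound of [1] persists there.

**Remark 3.** Our counterexamples use protocols built for the purpose, and they need a third strategy. We do not determine the critical death rate for $n=2$, or for a particular protocol such as Smith's. In those cases Theorem 2(a) bounds it from below.

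## APPENDIX: PROOF OF PROPOSITION 1

We first close the excursion into a periodic signal. We then construct a protocol that generates the signal, and finally show that nearby solutions behave in the same way.

### *A. From an Excursion to a Periodic Signal*

**Lemma 2.** *Suppose that some excursion has negative cost. Then there are smooth functions $\bar B,\bar z,\bar q,E$ with a common period $T$ such that:*

**(i)** *$\beta_1<\bar B<\beta_n$, $\bar z$ is an exponentially stable solution of $\dot z=f(z,\bar B)$, and $\dot{\bar q}=G(\bar z,\bar B)$;*

**(ii)** *$\pi:=\dot{\bar B}\dot{\bar q}-\dot E$ is strictly positive;*

**(iii)** *$(\bar B,\bar q,E)$ is injective on $\mathbb R/T\mathbb Z$.*

**Proof.** Each $\hat z_b$ is globally attractive and has a Hurwitz Jacobian. So the time-$t$ map of (1) with constant input $b$ converges exponentially to the constant $\hat z_b$, in $C^1$ on compact sets. In particular, joining two excursions by a long hold at their common endpoint adds their costs, up to an arbitrarily small error.

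An excursion of duration zero costs $U(\hat z_b,b')=O(|b-b'|^2)$. A fine staircase thus joins any two rates at arbitrarily small cost. Fix $\beta_1<b_-<\beta^*<b_+<\beta_n$. We obtain one excursion from $b_+$ to $b_-$ and another from $b_-$ to $b_+$, with negative total cost.

We make three small changes that keep the total cost negative.

1. Perturb all input levels so that they are distinct and lie in $(\beta_1,\beta_n)\setminus\{b_-,\beta^*,b_+\}$.
2. On a piece with constant level $b\neq\beta^*$, the function $\int G\,dt$ is analytic in time. It is nonconstant, because prolonging the piece would give $G\to-\upsilon^2(b-\beta^*)$. Perturb the durations one after another so that, within each excursion, $\int G\,dt$ takes distinct values at the jumps. The two ends count as jumps from or to $b_\pm$.
3. Replace the jumps by smooth, strictly monotone ramps. Make them so short that, within each excursion, the ranges of $\int G\,dt$ over different closed ramps are disjoint.

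One period of $\bar B$ consists of the first input, a hold at $b_-$ of length $T_-$, the second input, and a hold at $b_+$ of length $T_+$. For large $T_\pm$, the period map is a contraction of a small disc around $\hat z_{b_+}$. Its fixed point gives an exponentially stable periodic solution $\bar z$, which depends continuously on $T_\pm$.

As $T_\pm\to\infty$, the two corresponding parts of $\bar z$ converge to the two excursions, and $\oint D\,dt$ converges to their negative total cost. Also,

$$\oint G\,dt=\upsilon^2(\beta^*-b_-)T_--\upsilon^2(b_+-\beta^*)T_++O(1).$$

By the intermediate value theorem, this vanishes for some arbitrarily large $T_\pm$. Then $\bar q:=\int_0^tG$ is periodic, which proves (i).

By (8), $\oint\dot{\bar B}\dot{\bar q}\,dt=-\oint D\,dt>0$. Any smooth periodic $\pi>0$ with this integral defines a periodic $E:=\int_0^t(\dot{\bar B}\dot{\bar q}-\pi)$ satisfying (ii).

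For (iii), note that when $T_\pm$ are large, the ranges of $\bar q$ on the two excursions are far apart. Its ranges on all ramps are then pairwise disjoint. Consider two distinct times at which $(\bar B,\bar q)$ agrees.

- They cannot both lie on ramps.
- If both lie on constant pieces, they lie on the same piece. There $\dot E=-\pi<0$, so $E$ separates them.
- Only finitely many pairs have one time on a ramp and one on a constant piece. Indeed, a ramp meets each level at most once, and $\bar q$ is analytic and nonconstant on each closed constant piece.

For each of the finitely many remaining pairs, equality of $E$ is a nontrivial affine condition on $\pi$. A generic $\pi$ avoids all of these conditions. $\square$

### *B. Realizing the Signal by an Admissible Protocol*

Let $\mathbb H:=\{\nu\in\mathbb R^n:\sum_i\nu_i=0\}$.

**Lemma 3.** *Let $n\ge3$ and let $\bar B,\bar q,E$ be as in Lemma 2. There are $Q\in\mathbb R$, an admissible protocol, and a smooth $T$-periodic curve $\bar x$ in the interior of $\mathbb X$, with $\beta\cdot\bar x=\bar B$ and $\dot{\bar x}\ne0$, such that the following holds for $\bar p:=(Q+\bar q)\beta+r^o$. For all $t$ and all sufficiently small $u\in\mathbb R^n$ and $\nu\in\mathbb H$ with $\nu\perp\dot{\bar x}(t)$,*

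$$\mathcal V\big(\bar x(t)+\nu,\ \bar p(t)+u\big)=\dot{\bar x}(t)-\nu.\tag{12}$$

**Proof.** We construct $\mathcal S$ with $\nabla_x\mathcal S\cdot\nabla_p\mathcal S\le-\mathcal P$, and a protocol with $\mathcal V=\nabla_p\mathcal S$. This gives Definition 1(ii). All functions below depend only on payoff differences, so we identify payoffs and gradients with their projections onto $\mathbb H$.

*Step 1: a base protocol.* Let $\phi(s):=\min\{s,1\}$ and $\Phi(s):=\int_0^s\phi$. Take $M\ge1$, $\varepsilon>0$ and an integer $k\ge8nM$, to be fixed in Step 2. Put $m_2:=\varepsilon M$, and $m_i:=\varepsilon$ for $i\ne2$. Define

$$g_i:=\max_jp_j-p_i,\qquad N_i(p):=\Big(\sum_j[p_j-p_i]_+^k\Big)^{1/k},\qquad\psi_i:=m_i\Phi(N_i),$$

so that $g_i\le N_i\le2g_i$. Let $\mathcal S^0:=\sum_ix_i\psi_i$ and, for $j\ne i$,

$$\mathcal T^0_{ij}:=\frac{\partial\psi_i}{\partial p_j}=m_i\phi(N_i)\Big(\frac{[p_j-p_i]_+}{N_i}\Big)^{k-1}.$$

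Set $\mathcal T^0_{ij}=0$ if $N_i=0$ or $j=i$. This protocol is bounded. It is Lipschitz because the last factor has gradient $O(1/N_i)$. Its vector field is $\mathcal V^0=\nabla_p\mathcal S^0$.

Suppose $g_i>0$, and let $j^*$ be a best strategy. If $p_j>p_i$ and $\lambda:=g_j/g_i$, then $\mathcal T^0_{ij}=(1-\lambda)^{k-1}\mathcal T^0_{ij^*}$. Convexity of $\Phi$ and $\Phi(2s)\le4\Phi(s)$ give $\psi_j\le4M\lambda\psi_i$. Since $\lambda(1-\lambda)^{k-1}\le1/k$,

$$\sum_j\mathcal T^0_{ij}\psi_j\le\frac{4nM}k\,\mathcal T^0_{ij^*}\psi_i\le\frac{\psi_i}2\sum_j\mathcal T^0_{ij}.$$

Also $\sum_j\mathcal T^0_{ij}\ge m_i\phi(N_i)$. Therefore

$$-\nabla_x\mathcal S^0\cdot\mathcal V^0=\sum_{i,j}x_i\mathcal T_{ij}^0(\psi_i-\psi_j)\ge\frac{\varepsilon^2}2\sum_ix_i\Phi(g_i)\phi(g_i)\ge\mathcal P^0,\tag{13}$$

where $\mathcal P^0:=\frac{\varepsilon^2}4\sum_ix_i\phi(g_i)^3$. This function is bounded and Lipschitz, and it satisfies Definition 1(iii). Both $\mathcal P^0$ and $\mathcal S^0$ vanish exactly at best responses. The field $\mathcal V^0$ vanishes there too, and by (13) nowhere else. So $\mathcal T^0$ is admissible.

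*Step 2: a curve along which $\mathcal S^0-E$ is constant.* Let $x(b,y)$ be the vector with $x_2=y$, $x_i=\alpha$ for $2<i<n$, $\sum_ix_i=1$ and $\beta\cdot x=b$. Fix $\alpha>0$ so small that all its entries are positive for $y\in[\alpha/2,2\alpha]$ and $b$ in the range of $\bar B$. We determine $y(t)$ from the affine equation

$$\mathcal S^0\big(x(\bar B(t),y),\bar p(t)\big)=\varepsilon MQ\alpha N_2(\beta)+E(t).\tag{14}$$

Divide by $\varepsilon MQ$ and let $Q\to\infty$. The coefficients converge, uniformly in $t$, to those of

$$(y-\alpha)N_2(\beta)+\frac1M\sum_{i\ne2}x_i(\bar B(t),y)N_i(\beta)=0.$$

For every $k$ as above, $N_2(\beta)\ge\beta_n-\beta_2>0$ and $N_i(\beta)\le2(\beta_n-\beta_1)$. We now fix the constants in order.

1. Take $M$ so large that the limiting equation has positive slope in $y$ and a solution within $\alpha/4$ of $\alpha$. Then fix $k\ge8nM$.
2. Take $\varepsilon$ so small that $|\mathcal V^0\cdot\dot{\bar p}(t)|<\pi(t)$ everywhere. This is possible because $\mathcal V^0=O(\varepsilon)$ uniformly and $\dot{\bar p}$ does not depend on $Q$.
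3. Take $Q$ so large that consecutive entries of $\bar p$ increase by more than $1$, and (14) has a smooth solution $y(t)\in[\alpha/2,2\alpha]$.

Put $\bar x:=x(\bar B,y)$ and $\Gamma:=(\bar x,\bar p)$. The function $\mathcal S^0$ is smooth and positive near $\Gamma$. Let $(\xi_0,v_0)(t)$ be its gradient at $\Gamma(t)$. The term $i=2$ in (13) tends to infinity with $Q$, so we may also assume

$$-\xi_0\cdot v_0>|v_0\cdot\dot{\bar p}|.$$

Differentiating (14) gives

$$\xi_0\cdot\dot{\bar x}+v_0\cdot\dot{\bar p}=\dot E=\dot{\bar x}\cdot\dot{\bar p}-\pi.\tag{15}$$

If $\dot{\bar x}=-\lambda v_0$ with $\lambda\ge0$, then (15) becomes

$$\lambda\big(-\xi_0\cdot v_0+v_0\cdot\dot{\bar p}\big)+\big(\pi+v_0\cdot\dot{\bar p}\big)=0.$$

Both brackets are positive, so this is impossible. Thus $\dot{\bar x}$ is never a nonpositive multiple of $v_0$, and in particular it never vanishes. The triple $(\bar B,\bar q,E)$ can be recovered from $\Gamma$, so Lemma 2(iii) shows that $\Gamma$ is an embedded circle.

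*Step 3: deforming the gradient along $\Gamma$.* For $s\in[0,1]$, put $v_s:=(1-s)v_0+s\dot{\bar x}$. We claim that $\xi_0$ extends to a smooth periodic family $\xi_s(t)\in\mathbb H$ with

$$\xi_s\cdot\dot{\bar x}+v_s\cdot\dot{\bar p}=\dot E,\qquad\xi_s\cdot v_s<0.\tag{16}$$

At a given $(t,s)$, a solution exists if $v_s$ and $\dot{\bar x}$ are linearly independent. Otherwise, by Step 2, either $s=1$ or $\dot{\bar x}$ is a positive multiple of $v_0$. In both cases $v_s$ is a positive multiple of $\dot{\bar x}$, and by (15) the equation in (16) reads

$$\xi_s\cdot\dot{\bar x}=(1-s)\,\xi_0\cdot\dot{\bar x}-s\pi.$$

The right side is negative in both cases, so every solution of the equation satisfies the inequality.

A solution at one point extends smoothly to nearby points by adding a multiple of $\dot{\bar x}$. In the same way, $\xi_0$ extends to small $s$. The solution sets are convex, so a partition of unity proves the claim.

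*Step 4: extending the deformation.* Since $\Gamma$ is embedded and $\dot{\bar x}\neq0$, a neighborhood of $\Gamma$ has smooth coordinates $(t,\nu,u)$ given by

$$x=\bar x(t)+\nu,\qquad p=\bar p(t)+u,\qquad\nu,u\in\mathbb H,\quad\nu\perp\dot{\bar x}(t).$$

Put $\ell:=(|\nu|^2+|u|^2)^{1/2}$ and write

$$\mathcal S^0=\mathcal S^0(\Gamma(t))+\xi_0(t)\cdot\nu+v_0(t)\cdot u+F,$$

where $F=O(\ell^2)$ and $\nabla F=O(\ell)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For small $\rho>0$, put $s:=\chi(\ln\ell/\ln\rho)$, with $s=1$ on $\Gamma$. Then $s=0$ for $\ell\ge\rho$, $s=1$ for $\ell\le\rho^2$, and $\ell|\nabla s|=O(1/|\ln\rho|)$.

On the tube $\ell\le\rho$, define

$$\mathcal S:=\mathcal S^0(\Gamma(t))+\xi_s(t)\cdot\nu+v_s(t)\cdot u+(1-s)F-s\,\nu\cdot u.$$

Elsewhere put $\mathcal S:=\mathcal S^0$. The two definitions join smoothly. When we differentiate, $d\nu=dx-\dot{\bar x}\,dt$ and $du=dp-\dot{\bar p}\,dt$, and the leading terms in $dt$ cancel by (16). Uniformly on the tube,

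$$\nabla\mathcal S=(\xi_s,v_s)(t)+O(\rho)+O(1/|\ln\rho|).$$

For small $\rho$, it follows that $\mathcal S>0$ and $\nabla_x\mathcal S\cdot\nabla_p\mathcal S<0$ on this compact tube. The tube contains no best responses.

For $\ell<\rho^2$, the coordinates $t$ and $\nu$ are locally independent of $p$. Hence $\nabla_p\mathcal S=\dot{\bar x}(t)-\nu$ there.

*Step 5: the protocol.* The field $\mu:=\nabla_p\mathcal S-\mathcal V^0\in\mathbb H$ is smooth and supported in the tube, where all $x_i$ are bounded away from zero. Thus

$$\mathcal T_{ij}:=\mathcal T^0_{ij}+\frac{[\mu_j-\mu_i]_+}{nx_i},$$

with the last term set to zero off the tube, is a bounded Lipschitz protocol. That term adds $\frac1n\sum_j(\mu_i-\mu_j)=\mu_i$ to $\mathcal V^0_i$. So $\mathcal V=\nabla_p\mathcal S$, and (12) holds. Definition 1 is satisfied with $\mathcal P$ a sufficiently small positive multiple of $\mathcal P^0$. $\square$

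### *C. Completing the Proof*

By Lemmas 2 and 3, $(\bar z,\bar x,Q+\bar q)$ is a periodic solution of the closed loop. Consider an initial state within a small distance $\epsilon$ of its value at time zero. Write $x=\bar x(\tau)+\nu$ with $\nu\perp\dot{\bar x}(\tau)$ and $\tau(0)=O(\epsilon)$, and let $x$ evolve by $\dot x=\dot{\bar x}(\tau)-\nu$. Taking inner products with $\nu$ and with $\dot{\bar x}(\tau)$ gives

$$\nu\cdot\dot\nu=-|\nu|^2,\qquad\dot\tau=\frac{|\dot{\bar x}(\tau)|^2}{|\dot{\bar x}(\tau)|^2-\nu\cdot\ddot{\bar x}(\tau)}=1+O(|\nu|).$$

Hence $\nu$ and $\tau-t-t_0$ are $O(\epsilon e^{-t})$ for some $t_0=O(\epsilon)$.

Drive (1) and (6) with this $x$. Exponential stability of $\bar z$ gives $z(t)-\bar z(t+t_0)=O(\epsilon e^{-ct})$ for some $c>0$. Integrating $G$, we find that $q(t)-Q-\bar q(t+t_0)$ stays $O(\epsilon)$ and converges exponentially to a constant $q_0$.

Thus $\nu$ and $p-\bar p(\tau)$ remain $O(\epsilon)$ for all time. By (12) and uniqueness, the functions just constructed are the closed-loop solution. It converges exponentially to $(\bar z,\bar x,Q+q_0+\bar q)(t+t_0)$, which by (12) is also a periodic closed-loop solution.

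Finally, $\oint D\,dt<0$ and (7) force $I>\omega/\delta$ at some time in each period. If $I$ were constant, (1) would give $\dot R>0$ at all times, contradicting periodicity. $\square$
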